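# Adaptive Output Feedback MPC: Near-Optimal Ultimate Bounds within Tightened Constraints and Exponential Input-to-State Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper develops adaptive output feedback model predictive control (MPC) for linear systems with $r$ unknown parameters and bounded adversarial disturbances. Given an initially feasible tube and a robust terminal set with an interior margin, hard constraints hold at all times. Without persistent excitation, a convex index of the output and input is ultimately within $\varepsilon$ of the best bound available to a controller that knows the plant and obeys the same tightened constraints. If that controller is required to be linear, the closed loop is also exponentially input-to-state stable after the first prediction horizon. After a fixed initial period, a prescribed attainable level is exceeded by more than $\varepsilon$ at $O(\varepsilon^{-(r-1)/2}\ln^2(1/\varepsilon))$ instants. For $r\ge2$, a lower bound for all deterministic controllers shows that the exponent is sharp.

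## I. INTRODUCTION

Model predictive control (MPC) enforces hard constraints by planning with a model from the current state. When the model is uncertain and only outputs are measured, the plan must leave room for every plant and state that the data allow. Safety requires this reserve. The question studied here is how much of it must also be paid for in steady state.

Tube methods for known plants are given in [2], [3] and, with an observer, in [4]. With measured states, adaptive MPC can ensure a finite $\ell_2$ gain [5]. The scheme in [6] treats nonlinear plants with noisy state measurements and soft state constraints. For unconstrained adaptive control, [7] obtains exponential convolution bounds. Sokolov [8], [9] showed that known-parameter worst-case performance can be approached without identifying the plant, by using the unfalsified model that promises the best performance. Finite mistake bounds are proved in [10] for objectives that can be met with a margin for every model. In the present problem, the models that can meet a given level may form a nonconvex subset.

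The closest work is that of Dey and Bhasin [1]. Under a common quadratically stabilizing gain and invariance assumptions, their Theorems 1 and 2 give recursive feasibility and exponential convergence to a residual set. That set is built from the prior parameter uncertainty and the constraint sets, so it does not vanish with the disturbance. Their later work [11] removes the common gain and updates the tubes online. Its stability statement for the plant is again relative to bounded estimation error sets.

This paper strengthens Theorem 2 of [1]. Up to interior-point conditions, the hypotheses of [1] imply those used here, and its conclusion can be retained (Proposition 1). Neither controllability nor a common Lyapunov function is assumed. The new conclusions are as follows.

1. The ultimate bound of a convex index $g(y_t,u_t)$ is within any prescribed accuracy of the optimum over all causal controllers that know the plant and respect the tightened constraints.
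2. If the comparison is with linear controllers, the same closed loop is exponentially input-to-state stable (ISS) with respect to the realized disturbance, after the first horizon. In particular, $d_t\to0$ implies $x_t\to0$.
3. For a prescribed attainable level, the worst-case number of late $\varepsilon$-excursions is $\varepsilon^{-(r-1)/2}$ up to logarithms. When the optimal level must be found online, the upper bound has an extra factor $1/\varepsilon$, which is not shown to be necessary.

Several ingredients are borrowed. The observer is that of [1], evaluated at many parameters as in supervisory control [12]. The tube around a fixed nominal observer follows [4] and [11, Sec. IV]. Separating a safety model from a learned model follows [13], [14]. Feedback from residuals is the Youla or purified-output parameterization [15], and optimistic model selection is due to [8]. The counting argument adapts centerpoint cuts [16] and Dudley's packing argument [17].

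### A. Notations

$\|\cdot\|$ is the Euclidean or induced norm, and $\mathbb B$ is the unit ball. The Minkowski sum, convex hull and interior are written $\oplus$, $\mathbf{co}$ and $\operatorname{int}$. $\mathbb I_a^b$ is the set of integers from $a$ to $b$, and $\mathbf 1$ is the vector of ones. Polytopes are nonempty, compact and convex. RPI means robust positively invariant, and COCP means constrained optimal control problem. All controllers are deterministic.

The *design data* are the plant family, sets, gain, horizons and index fixed in Secs. II and IV-A. The letter $c$ denotes positive constants that depend only on these data and may change between occurrences.

## II. PROBLEM FORMULATION

Consider
$$x_{t+1}=A(\psi)x_t+B(\psi)u_t+d_t,\qquad y_t=Cx_t,\tag{1}$$
$$x_t\in\mathbb X,\quad u_t\in\mathbb U\qquad\forall t\ge0,\tag{2}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $y_t\in\mathbb R^q$ and $d_t\in\mathbb D$. The polytopes $\mathbb X,\mathbb U,\mathbb D$ contain the origin in their interiors. The unknown parameter $\psi$ lies in a known polytope $\Psi\subset\mathbb R^r$, $r\ge1$, and
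$$A(\theta)=F+L(\theta)C,\qquad C=[\,I_q\ \ 0\,],$$
where $F$ is Schur and $L(\cdot),B(\cdot)$ are affine. The observable canonical form of [1] is of this type.

The aim is to satisfy (2) and to make the ultimate bound of a given convex function $g:\mathbb R^q\times\mathbb R^m\to\mathbb R$ small.

Fix a horizon $N\ge1$, an initial estimate $\hat x_0$ and a nominal parameter $\theta_0\in\Psi$, with matrices $A_0,B_0,L_0$. Define
$$\Omega\triangleq\mathbf{co}\{(L(\theta)-L_0)y+(B(\theta)-B_0)u\mid\theta\in\Psi,\ y\in C\mathbb X,\ u\in\mathbb U\}.$$

**Assumption 1.** There are known polytopes $\widetilde{\mathbb X}_t$ and a time $t_*\in\mathbb I_0^N$ such that $x_0-\hat x_0\in\widetilde{\mathbb X}_0$,
$$F\widetilde{\mathbb X}_t\oplus\Omega\oplus\mathbb D\subseteq\widetilde{\mathbb X}_{t+1}\qquad\forall t\ge0,$$
and $\widetilde{\mathbb X}_t$ equals a fixed set $\widetilde{\mathbb X}$ for $t\ge t_*$.

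Put $\mathbb W_t\triangleq L_0C\widetilde{\mathbb X}_t$ and $\mathbb W\triangleq L_0C\widetilde{\mathbb X}$. Since $F\widetilde{\mathbb X}\subseteq\widetilde{\mathbb X}$, both $\widetilde{\mathbb X}$ and $\mathbb W$ contain the origin.

**Assumption 2.** There are a gain $K$, with $A_K\triangleq A_0+B_0K$ Schur, and a polytope $\mathbb X_{\rm TS}$ such that
$$\mathbb X_{\rm TS}\oplus\widetilde{\mathbb X}\subseteq\mathbb X,\qquad K\mathbb X_{\rm TS}\subseteq\mathbb U,\qquad A_K\mathbb X_{\rm TS}\oplus\mathbb W\subseteq\mathbb X_{\rm TS}.$$
The minimal closed RPI set $\mathcal R\triangleq\bigoplus_{k\ge0}A_K^k\mathbb W$ lies in $\operatorname{int}\mathbb X_{\rm TS}$.

## III. ADAPTIVE OBSERVER

For $\theta\in\mathbb R^r$, define a state estimate and a residual by
$$\hat x_{t+1}(\theta)=F\hat x_t(\theta)+L(\theta)y_t+B(\theta)u_t,\qquad\eta_t(\theta)\triangleq y_t-C\hat x_t(\theta),\tag{3}$$
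with $\hat x_0(\theta)=\hat x_0$ and $\eta_t\triangleq0$ for $t<0$. Both are affine in $\theta$, so $r+1$ filters generate them. If (2) holds, $\eta_t(\cdot)$ has a Lipschitz constant $c_L\ge1$ that depends only on the design data.

The nominal estimate $z_t\triangleq\hat x_t(\theta_0)$ satisfies
$$z_{t+1}=A_0z_t+B_0u_t+L_0C(x_t-z_t),\tag{4}$$
$$x_{t+1}-z_{t+1}\in F(x_t-z_t)\oplus\Omega\oplus\mathbb D\quad\text{if }x_t\in\mathbb X,\ u_t\in\mathbb U.\tag{5}$$
The error at the true parameter, $e_t\triangleq x_t-\hat x_t(\psi)$, obeys
$$e_{t+1}=Fe_t+d_t,\qquad e_t\in\mathbb E\triangleq\mathbf{co}\textstyle\bigcup_k\widetilde{\mathbb X}_k.\tag{6}$$

### A. Adaptation Law

Fix a tolerance $\mu\in(0,1/2]$ and put
$$b\triangleq\lceil1/\mu\rceil,\qquad\ell\triangleq b^2,\qquad\tau\triangleq\mu/c_L,\qquad T_0\triangleq\max\{\ell,N\}.$$
Let $E_t(\theta)\triangleq(\eta_{t-\ell}(\theta),\dots,\eta_t(\theta))$. Let $f_t(\theta)$ be the $\infty$-norm distance from $E_t(\theta)$ to the polytope
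$$\{(C\bar e_0,\dots,C\bar e_\ell)\mid\bar e_i\in\mathbb E,\ \bar e_{i+1}-F\bar e_i\in\mathbb D\}.$$
The function $f_t$ is convex and $c_L$-Lipschitz, and $f_t(\psi)=0$ for $t\ge\ell$.

The law maintains lists $\Lambda_\gamma\subset\Psi$ of candidates, indexed by a finite set $\Gamma\subset\mathbb R$ of levels. The lists are $\tau$-separated and are specified in Sec. IV-E. The *depth* of $\theta$ in a list $\Lambda$ is
$$\min_{\|a\|=1}\#\{\theta'\in\Lambda\mid a^\top(\theta-\theta')<\tau\}.\tag{7}$$

An *update* occurs at $t=T_0$, and later whenever the current estimate $\hat\theta$ has $f_t(\hat\theta)>2\mu$. It deletes from every list all points with $f_t(\theta)>\mu$. It then takes as $\hat\theta$ a deepest point of the nonempty list of lowest level. The instants during which this estimate is kept form an *episode*. Adaptation stops if all lists are empty. By construction, $f_t(\hat\theta)\le2\mu$ throughout an episode.

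### B. Number of Episodes

**Lemma 1.** Suppose Assumption 1 and (2) hold. Then no candidate within distance $\tau$ of $\psi$ is ever deleted, and there are at most $c|\Gamma|\mu^{-(r-1)/2}\ln(1/\mu)$ episodes.

*Proof:* See Appendix I. ∎

## IV. COMPONENTS OF THE COCP

### A. Tubes

Fix a polytope $\mathbb H$ with vertices $h^{[j]}$. For $k\in\mathbb I_1^N$, a tube of length $k$ has sections $\mathbb T_i=\alpha_i\oplus\beta_i\mathbb H$, $\beta_i\ge0$, for $i<k$, and $\mathbb T_k=\mathbb X_{\rm TS}$. It is admissible at time $t$ if there are $u_i^{[j]}\in\mathbb U$ such that, for all $i<k$ and all $j$,
$$\mathbb T_i\oplus\widetilde{\mathbb X}_{t+i}\subseteq\mathbb X,\qquad\big(A_0(\alpha_i+\beta_ih^{[j]})+B_0u_i^{[j]}\big)\oplus\mathbb W_{t+i}\subseteq\mathbb T_{i+1}.\tag{8}$$
Let $\mathbb F_t^k$ be the set of pairs $(z,u)$ for which such a tube exists with $\alpha_0=z$, $\beta_0=0$ and $u_0^{[j]}=u$. These constraints are linear. For $t\ge t_*$, the set does not depend on $t$ and is written $\mathbb F^k$.

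Choose $N_0\in\mathbb I_1^N$, an *operating polytope* $\mathbb O\subseteq\mathbb F^{N_0}$ and $\rho_0>0$ with
$$\{(z,Kz)\mid z\in\mathcal R\}\oplus\rho_0\mathbb B\subseteq\mathbb O.\tag{9}$$
The choice $\mathbb O=\mathbb F^1$ always qualifies. Indeed, $A_K\mathcal R\oplus\mathbb W\subseteq\mathcal R\subset\operatorname{int}\mathbb X_{\rm TS}$. Also $(1+s)\mathcal R\subseteq\mathbb X_{\rm TS}$ for some $s>0$, which gives $K\mathcal R\subset\operatorname{int}\mathbb U$. If $\mathbb H=\mathbb X_{\rm TS}$, then $\mathbb F^1\subseteq\mathbb F^N$, so the whole feasible set $\mathbb F^N$ qualifies as well.

### B. Closed-Loop Model

Write $u_t=Kz_t+v_t$, $\chi_t\triangleq(\hat x_t(\theta),z_t)$ and $w_t\triangleq(y_t,u_t,z_t)$. For every $\theta$, whether or not it is the true parameter, (3) gives
$$\chi_{t+1}=\Phi(\theta)\chi_t+\begin{bmatrix}L(\theta)\\L_0\end{bmatrix}\eta_t+\begin{bmatrix}B(\theta)\\B_0\end{bmatrix}v_t,\qquad\Phi(\theta)\triangleq\begin{bmatrix}A(\theta)&B(\theta)K\\L_0C&F+B_0K\end{bmatrix},\tag{10}$$
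$$w_t=(C\hat x_t+\eta_t,\ Kz_t+v_t,\ z_t).\tag{11}$$

**Lemma 2.** Suppose Assumptions 1 and 2 hold, and let $\theta\in\Psi$. For the plant with parameter $\theta$, started at $x_0=z_0=0$, the law $u=Kz$ keeps $x_t\in\mathbb X$ and $z_t\in\mathcal R$. Moreover, $\Phi(\theta)$ is Schur.

*Proof:* If $z_t\in\mathcal R$ and $x_t-z_t\in\widetilde{\mathbb X}$, then (2) holds at $t$. By (4) and (5), both inclusions then hold at $t+1$. This proves the first claim.

In this loop, $(x,z)_{t+1}=\Phi(\theta)(x,z)_t+(d_t,0)$. Suppose $(p_1,p_2)$ is a left eigenvector with eigenvalue $s$, $|s|\ge1$. If $p_1=0$, then $p_2L_0C=0$ and $p_2(F+B_0K)=sp_2$. Hence $p_2A_K=sp_2$, which is impossible.

So there is $\bar d$ with $\pm\bar d\in\mathbb D$ and $p_1\bar d\ne0$. The scalar $\xi_t=p_1x_t+p_2z_t$ satisfies $\xi_{t+1}=s\xi_t+p_1d_t$. One of the choices $d_t=\pm\bar d$ gives $|\xi_{t+1}|^2\ge|\xi_t|^2+|p_1\bar d|^2$. Repeating this contradicts the first claim. ∎

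Fix $\lambda\in(0,1)$ larger than the spectral radii of $F$ and of all $\Phi(\theta)$, $\theta\in\Psi$. Compactness of $\Psi$ makes this possible and gives $\|\Phi(\theta)^k\|\le c\lambda^k$.

### C. The Known-Parameter Benchmark

A level $\gamma$ is *attainable* for $\theta$ if there are an initial state $(x_0,z_0)$ and a law $u_t=\pi_t(y_0,\dots,y_t)$ such that the plant with parameter $\theta$, together with (4), satisfies
$$x_t\in\mathbb X,\qquad(z_t,u_t)\in\mathbb O,\qquad g(y_t,u_t)\le\gamma\tag{12}$$
for all $t\ge0$ and all disturbances in $\mathbb D$. The maps $\pi_t$ are arbitrary and may depend on $\theta$. The level is *linearly attainable* if this can be done with $x_0=z_0=0$ and linear $\pi_t$.

Let $J_{\rm all}(\theta)\le J_{\rm lin}(\theta)$ be the infima of these two sets of levels. Both are finite by Lemma 2.

**Remark 1.** Requiring (12) only eventually would not lower $J_{\rm all}$. Suppose a law satisfies (12) from some time on, for each disturbance sequence. Then there is a finite disturbance history after which (12) holds for every continuation, since otherwise infinitely many failures could be concatenated. The law can be restarted after that history.

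**Remark 2.** For small disturbances, the benchmark is the unconstrained optimum. Let $g$ be a norm, and replace $\mathbb D$ by $s\mathbb D$ while keeping the other data. The law $u=Kz$ attains a level $O(s)$. Under any law with such a level, $x_t$ and $z_t$ are outputs of the stable filter $F$ with inputs of size $O(s)$. They are therefore $O(s)$ eventually, and at all times if they start at zero. For small $s$, the first two conditions in (12) are then inactive.

### D. Finite-Memory Laws

A benchmark law may be discontinuous and may use its entire past. The next lemma converts it into a finite-memory law that tolerates slightly inconsistent data. Define the compact convex sets
$$\mathbb V^1_\gamma\triangleq\{(y,u,z)\mid y\in C\mathbb X,\ (z,u)\in\mathbb O,\ g(y,u)\le\gamma\},$$
$$\mathbb V^0\triangleq\{(y,Kz,z)\mid y\in C\mathbb X,\ z\in\mathcal R\}.$$

**Lemma 3.** Suppose Assumptions 1 and 2 hold and $\gamma$ is attainable for $\theta\in\Psi$. There is a map $\mathcal Q:\mathbb R^{q(\ell+1)}\to\mathbb R^m$, linear if $\gamma$ is linearly attainable, with the following property. Put $v_t^1\triangleq\mathcal Q(E_t(\theta))$ and $v_t^0\triangleq0$. On any interval on which $f_t(\theta)\le2\mu$, there are sequences $\chi_t^0,\chi_t^1$ of norm at most $c$ such that

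- each triple $(\chi_t^i,\eta_t(\theta),v_t^i)$ satisfies (10) up to an error of norm at most $c\mu$;
- the corresponding outputs $w_t^0,w_t^1$ in (11) lie within $c\mu$ of $\mathbb V^0,\mathbb V^1_\gamma$, respectively.

*Proof:* Take an initial state and a law $\pi$ attaining $\gamma$. Define a virtual loop by running (10), (11) from $\chi_0=(x_0,z_0)$, with an arbitrary input sequence $\eta$ and with $v_j=\pi_j(y_0,\dots,y_j)-Kz_j$. Suppose that, up to time $j$,
$$\eta_i=C\tilde e_i,\qquad\tilde e_0=0,\qquad\tilde e_{i+1}-F\tilde e_i\in\mathbb D.\tag{13}$$
Then $\hat x_i+\tilde e_i$ is a trajectory of the plant $\theta$ under $\pi$. Hence $w_j\in\mathbb V^1_\gamma$, and $\chi_j,v_j,\chi_{j+1}$ have norm at most $c$.

Now consider the actual residuals $\eta_k=\eta_k(\theta)$, with $f_t(\theta)\le2\mu$. Take a minimizing sequence $\bar e_k$ in the definition of $f_t$, indexed by $k\in\mathbb I_{t-\ell}^t$. Put $e'_k\triangleq\bar e_k+C^\top(\eta_k-C\bar e_k)$. Then
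$$Ce'_k=\eta_k,\qquad\|e'_k\|\le c,\qquad e'_{k+1}-Fe'_k\in\mathbb D\oplus c\mu\mathbb B.$$
Let $\omega_i\triangleq\min\{1,i/b\}$. For $t-\ell\le s\le s+i<t$,
$$\begin{aligned}\omega_{i+1}e'_{s+i+1}-F\omega_ie'_{s+i}&=\omega_{i+1}(e'_{s+i+1}-Fe'_{s+i})+(\omega_{i+1}-\omega_i)Fe'_{s+i}\\&\in\mathbb D\oplus c\mu\mathbb B\subseteq\rho\mathbb D,\end{aligned}$$
where $\rho=1+c\mu$, because $0\in\operatorname{int}\mathbb D$. Thus the input $(\omega_i\eta_{s+i}/\rho)_{i\ge0}$ satisfies (13) up to time $t-s$.

Denote the response of the virtual loop to this input by $(\chi_{j;s},v_{j;s},w_{j;s})$. With $S\triangleq\sum_{j=0}^\ell\omega_j=\ell+1-(b+1)/2$, define
$$(\chi_t^1,v_t^1,w_t^1)\triangleq\frac\rho S\sum_{j=0}^\ell(\chi_{j;t-j},v_{j;t-j},w_{j;t-j}).\tag{14}$$
The component $v_t^1$ is a fixed function $\mathcal Q$ of $E_t(\theta)$, and it is linear in the linear case.

The same weighted sum of the virtual inputs equals $\eta_t$. Hence (11) holds exactly. In (10), the two sides differ by $(\rho/S)(\chi_{\ell+1;t-\ell}-\chi_{0;t+1})$, which has norm at most $c\mu$. Finally, $w_t^1$ is an average of points of $\mathbb V^1_\gamma$ multiplied by $\rho(\ell+1)/S\in[1,1+c\mu]$.

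Applying the same construction to the law of Lemma 2 gives $\chi_t^0$ and $w_t^0$. ∎

### E. Reference Input

*Design A* uses $J=J_{\rm all}$, and *Design L* uses $J=J_{\rm lin}$. For each $\gamma\in\Gamma$, initialize $\Lambda_\gamma$ as a maximal $\tau$-separated subset of $\{\theta\in\Psi\mid J(\theta)\le\gamma\}$. Attach to each of its points the map $\mathcal Q$ of Lemma 3 for the level $\gamma+\mu$, chosen linear in Design L.

In an episode that starts at time $s$, let
$$u_t^{\rm ref}\triangleq Kz_t+(1-\sigma_t)\mathcal Q(E_t(\hat\theta)),\tag{15}$$
$$\bar\sigma_t\triangleq\max\big\{c_*\mu,\ (1-\kappa)^{\max\{0,\,t-s-N-T_1\}}\big\}.\tag{16}$$
The constants $c_*,\kappa,T_1$ are fixed in Lemma 5, and $(c_*+1)\mu<1$ is required. Outside episodes, $\sigma_t=1$ and $u_t^{\rm ref}=Kz_t$.

While $\bar\sigma_t>c_*\mu$, set $\sigma_t=\bar\sigma_t$. The remaining instants of the episode are called *settled*. Design A uses $\sigma_t=c_*\mu$ at settled instants.

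Design L needs two further devices, because a wrong model may sustain an oscillation without ever being rejected. Let $\zeta_t\in\mathbb R^\nu$ collect the coefficients of the affine maps $\hat x_t(\cdot)$ and $E_t(\cdot)$. Then $z_t$, $y_t=Cz_t+\eta_t(\theta_0)$ and $\mathcal Q(E_t(\hat\theta))=Q\zeta_t$ are linear in $\zeta_t$. Substituting $y_{t+1}=C\hat x_{t+1}(\psi)+Ce_{t+1}$ in (3) gives
$$\zeta_{t+1}=\Xi(\psi)\zeta_t+\Xi_v(\psi)v_t+\Xi_ee_{t+1},\tag{17}$$
with matrices continuous in $\psi$.

When $v=0$ and $e=0$, the pair $(\hat x_t(\psi),z_t)$ evolves by $\Phi(\psi)$ after one step. It drives the other components through $F$ and delays. Thus $\Xi(\psi)$ has spectral radius below $\lambda$. Choose $C_0\ge\max\{1,\|\Xi_e\|\}$ with $\|\Xi(\psi)^k\|\le C_0\lambda^k$ on $\Psi$. Let $R$ be an a priori bound on $\|\zeta_t\|$ under Assumption 1 and (2).

*Rest mode.* Choose $\varrho>0$ such that $\|\zeta\|\le2C_0\varrho$ implies $z\in\mathbb X_{\rm TS}$ and $\|Q\zeta\|\le\mu$ for every candidate. Rest mode is entered at any $t\ge t_*$ with $\|\zeta_t\|\le\varrho$, and it lasts while $\|\zeta_t\|\le2C_0\varrho$. In this mode, (15) is replaced by $u_t^{\rm ref}=Kz_t$. The updates and $\sigma_t$ continue unchanged.

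*Gain cycling.* At settled instants, $\sigma_t$ runs cyclically through
$$\sigma^{(i)}\triangleq c_*\mu+\frac{i\mu}{2\nu^2},\qquad i\in\mathbb I_0^{2\nu^2}.$$
Each value is held for $2T_d$ steps, with $T_d$ given by the next lemma.

**Lemma 4.** There is an integer $T_d$ such that, for every $\psi\in\Psi$ and every candidate of Design L, some $i$ has the following property. Every solution of (17) on $\mathbb I_{-T_d}^{T_d}$ with $v_t=(1-\sigma^{(i)})Q\zeta_t$, $\|\zeta_t\|\le R$ and $\|e_t\|\le1/T_d$ satisfies $\|\zeta_0\|\le\varrho$.

*Proof:* See Appendix II. ∎

## V. THE REFORMULATED COCP

The input is the solution of the quadratic program
$$\text{COCP:}\qquad\min_u\ \|u-u_t^{\rm ref}\|^2\quad\text{subject to }(z_t,u)\in\mathbb F_t^{k_t}.\tag{18}$$
With $k_{-1}\triangleq N+1$, the horizon is given by the first applicable line of
$$k_t\triangleq\begin{cases}N_0,&\sigma_t<1\text{ and }(z_t,u_t^{\rm ref})\in\mathbb O,\\1,&t\ge t_*\text{ and }z_t\in\mathbb X_{\rm TS},\\k_{t-1}-1,&\text{otherwise.}\end{cases}\tag{19}$$

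**Algorithm 1**

*Offline:* Choose the design, $\mu$ and $\Gamma$. Construct the lists, their maps $\mathcal Q$ and the constants of Sec. IV-E.

*Online, for $t\ge0$:*

1. Measure $y_t$ and form $E_t(\cdot)$.
2. If $t\ge T_0$, apply the adaptation law of Sec. III-A.
3. Compute $\sigma_t$, $u_t^{\rm ref}$ and $k_t$.
4. Solve (18), apply the solution, and propagate (3).

### A. Properties of the COCP

#### 1) Recursive feasibility

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $(\hat x_0,u)\in\mathbb F_0^N$ for some $u$. Then, for all $t\ge0$, the COCP is feasible, $x_t-z_t\in\widetilde{\mathbb X}_t$, and (2) holds.

*Proof:* In the first case of (19), $u_t^{\rm ref}$ is feasible. In the second, $Kz_t$ is feasible by Assumption 2. At $t=0$, the third case is covered by the hypothesis.

Suppose the COCP is feasible at $t$ and $x_t-z_t\in\widetilde{\mathbb X}_t$. Then (8) gives (2) at $t$, and (5) gives $x_{t+1}-z_{t+1}\in\widetilde{\mathbb X}_{t+1}$. By (4) and (8), $z_{t+1}\in\mathbb T_1$.

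If $k_t=1$, then $z_{t+1}\in\mathbb X_{\rm TS}$. Also $t+1\ge t_*$, because $k_t=N-t$ for $t<t_*$. So the third case can occur at $t+1$ only if $k_t\ge2$.

In that case, write $z_{t+1}$ as a convex combination of the points $\alpha_1+\beta_1h^{[j]}$. The same combination of the inputs $u_1^{[j]}$, followed by the sections $\mathbb T_2,\dots,\mathbb T_{k_t}$ and their inputs, is feasible with horizon $k_t-1$. ∎

Two consequences of (19) are used below. In rest mode, $u_t=Kz_t$. Also, if $\sigma_t=1$ on an interval starting at $s\ge t_*$, the horizon decreases until $z_t\in\mathbb X_{\rm TS}$. Hence $u_t=Kz_t$ on that interval from time $s+N$ on.

#### 2) Stability and ultimate bound

**Lemma 5.** Under the hypotheses of Theorem 1, there are $c_*,\kappa,T_1$, depending only on the design data, such that $(z_t,u_t^{\rm ref})\in\mathbb O$ and $u_t=u_t^{\rm ref}$ whenever $\sigma_t<1$. At the settled instants of an episode of level $\gamma$,
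$$g(y_t,u_t)\le\gamma+c\mu.$$

*Proof:* Consider an episode starting at $s$, and apply Lemma 3 with $\theta=\hat\theta$. Define
$$\Delta_t\triangleq\chi_t-(1-\sigma_t)\chi_t^1-\sigma_t\chi_t^0.$$
Theorem 1 gives $\|\Delta_{s+N}\|\le c$. Moreover, $u_k=u_k^{\rm ref}=Kz_k$ for $k\in\mathbb I_{s+N}^{s+N+T_1}$.

Let $t>s+N+T_1$ belong to the episode, and assume inductively that $u_k=u_k^{\rm ref}$ for $s+N\le k<t$. Then $\|v_k-(1-\sigma_k)v_k^1\|\le\mu$, also in rest mode. Since $|\sigma_{k+1}-\sigma_k|\le\kappa\bar\sigma_k+\mu$, Lemma 3 gives
$$\|\Delta_{k+1}-\Phi(\hat\theta)\Delta_k\|\le c(\kappa\bar\sigma_k+\mu).$$

Require $0<\kappa\le1-\sqrt\lambda$. By (16), $\bar\sigma_k\le\lambda^{-(t-k)/2}\bar\sigma_t$ and $\lambda^{t-s-N}\le\lambda^{T_1}\bar\sigma_t$. Summing the recursion and using $\bar\sigma_t\le\sigma_t$ yields
$$\|\Delta_t\|\le c\big((\lambda^{T_1}+\kappa)\sigma_t+\mu\big).$$
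By (11) and Lemma 3,
$$\operatorname{dist}\big((y_t,u_t^{\rm ref},z_t),\ (1-\sigma_t)\mathbb V^1_{\gamma+\mu}\oplus\sigma_t\mathbb V^0\big)\le c_1\big((\lambda^{T_1}+\kappa)\sigma_t+\mu\big),\tag{20}$$
where $c_1$ depends on the design data but not on $c_*,\kappa,T_1$.

Choose $T_1,\kappa$ with $c_1(\lambda^{T_1}+\kappa)\le\rho_0/2$, and put $c_*\triangleq2c_1/\rho_0$. The right side of (20) is then at most $\rho_0\sigma_t$. By (9),
$$(z_t,u_t^{\rm ref})\in(1-\sigma_t)\mathbb O\oplus\sigma_t\mathbb O=\mathbb O.$$
Hence $u_t=u_t^{\rm ref}$, which closes the induction.

At settled instants, $\sigma_t\le(c_*+1)\mu$, so (20) places $w_t$ within $c\mu$ of $\mathbb V^1_{\gamma+\mu}$. The last claim follows because $g$ is Lipschitz on $C\mathbb X\times\mathbb U$. ∎

**Theorem 2.** Suppose Assumptions 1 and 2 hold and $(\hat x_0,u)\in\mathbb F_0^N$ for some $u$. There is $c_2$, depending only on the design data, with the following property. Let $\varepsilon\in(0,1/2]$ and run Algorithm 1 with $\mu=\varepsilon/c_2$, so that $T_0\le c\varepsilon^{-2}$. Then, for every $\psi\in\Psi$ and every disturbance sequence in $\mathbb D$, the constraints (2) and the following statements hold.

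**(a)** In either design, if $\gamma\in\Gamma$ and $\gamma\ge J(\psi)$, then
$$\#\{t\ge T_0\mid g(y_t,u_t)>\gamma+\varepsilon\}\le c\,|\Gamma|\,\varepsilon^{-(r-1)/2}\ln^2(1/\varepsilon).\tag{21}$$

**(b)** Let $\Gamma$ consist of the multiples of $\varepsilon$ in $[\min g,\max g+\varepsilon]$, with extrema taken over $C\mathbb X\times\mathbb U$. In either design,
$$g(y_t,u_t)\le J(\psi)+2\varepsilon\tag{22}$$
for all but $c\,\varepsilon^{-(r+1)/2}\ln^2(1/\varepsilon)$ instants $t\ge T_0$.

**(c)** In Design L, for all $t\ge t_0\ge t_*$,
$$\|x_t\|+\|u_t\|+\|\zeta_t\|\le C_\varepsilon\Big(\lambda^{t-t_0}\big(\|x_{t_0}\|+\|\zeta_{t_0}\|\big)+\sum_{k=t_0}^{t-1}\lambda^{t-1-k}\|d_k\|\Big).\tag{23}$$
The constant $C_\varepsilon$ depends on the offline choices, but not on $\psi$, the initial state or the disturbance. The rate $\lambda$ does not depend on $\varepsilon$.

*Proof:* Take $c_2\ge1$ so large that $(c_*+1)\mu<1$ and the excess $c\mu$ in Lemma 5 is at most $\varepsilon$. Theorem 1 gives (2).

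(a) By maximality, $\Lambda_\gamma$ contains a point within $\tau$ of $\psi$. By Lemma 1, this point is never deleted. So every $t\ge T_0$ belongs to an episode of level at most $\gamma$.

By Lemma 5, only unsettled instants contribute to (21). By (16), each episode has at most $c\ln(1/\mu)$ of them. Multiplying by the number of episodes in Lemma 1 gives (21).

(b) Apply (a) to the least level $\gamma\ge J(\psi)$, and use $|\Gamma|\le c/\varepsilon$.

(c) Put $\delta\triangleq\min\{1/T_d,\ (1-\lambda)\varrho/(2C_0^2)\}$. Call an interval $\mathbb I_s^t$, $s\ge t_*$, *quiet* if $\|e_k\|\le\delta$ for $s<k\le t$. If $v_k=0$ for $s\le k<t$ in a quiet interval, then (17) gives
$$\|\zeta_t\|\le C_0\lambda^{t-s}\|\zeta_s\|+C_0^2\sum_{k=s+1}^t\lambda^{t-k}\|e_k\|\le C_0\lambda^{t-s}\|\zeta_s\|+\varrho/2.\tag{24}$$
If a quiet interval starts with $\|\zeta_s\|\le\varrho$, induction using (24) shows that rest mode persists. Thus (24) holds throughout that interval.

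Next, quiet intervals on which $\|\zeta_k\|>\varrho$ at every instant have uniformly bounded length. Rest mode cannot be entered in such an interval, so the interval splits into the following pieces.

- An initial piece in rest mode. Its length is bounded by (24) and $\|\zeta_s\|\le R$.
- Instants before $T_0$.
- Pieces of episodes outside rest mode. Their number is bounded by Lemma 1, and their unsettled parts have bounded length. At settled instants, $v_k=(1-\sigma_k)Q\zeta_k$ by Lemma 5. Lemma 4 therefore rules out two full gain cycles.
- Instants after adaptation has stopped. Here $v=0$ after $N$ steps, so (24) again bounds the length.

Consequently, there is $T_2$ such that every quiet interval $\mathbb I_s^{s+T_2}$ contains an instant with $\|\zeta_k\|\le\varrho$. Combining this with (24) and $\|\zeta_k\|\le R$ gives, on every quiet interval,
$$\|\zeta_t\|\le C_0R\lambda^{t-s-T_2}+C_0^2\sum_{k=s+1}^t\lambda^{t-k}\|e_k\|.\tag{25}$$

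Now fix $t\ge t_0\ge t_*$. There are three cases.

- If $\|e_s\|>\delta$ for some $s\in\mathbb I_{t_0+1}^t$, use (25) with the last such $s$. Multiply its first term by $\|e_s\|/\delta>1$.
- If there is no such $s$ and $\|\zeta_{t_0}\|>\varrho$, use (25) with $s=t_0$. Multiply its first term by $\|\zeta_{t_0}\|/\varrho>1$.
- Otherwise, use (24) with $s=t_0$.

In each case, for a constant $C_1$ fixed offline,
$$\|\zeta_t\|\le C_1\Big(\lambda^{t-t_0}\|\zeta_{t_0}\|+\sum_{k=t_0+1}^t\lambda^{t-k}\|e_k\|\Big).$$
Substitute the solution of (6), using that the spectral radius of $F$ is below $\lambda$. Since $x_t=\hat x_t(\psi)+e_t$, this proves the bounds on $\zeta_t$ and $x_t$.

Finally, $u_t=Kz_t$ if $\|\zeta_t\|\le\varrho$, and $u_t\in\mathbb U$ otherwise. So $\|u_t\|$ is bounded by a fixed multiple of $\|\zeta_t\|$. ∎

#### 3) Relation to the earlier theorem

Here $\zeta_1,\zeta_2$ and the sets $\Omega^{yu}_1,\Omega^{yu},\Omega^{yu}_\infty,\Omega^d_\infty,\bar\Omega_i,\bar\Omega_\varepsilon,\mathcal E_{0,i}$ are those of [1]. Its Theorem 2 asserts exponential convergence of the state to a subset of
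$$\bar\beta\mathbb H\oplus\Omega_\infty^{yu}\oplus\Omega_\infty^d,\qquad\bar\beta\triangleq\zeta_2/(1-\zeta_1).\tag{26}$$

**Proposition 1.** Suppose Assumptions 1–4 of [1] hold with a polytopic terminal set, and the COCP of [1] is feasible at $t=0$. Suppose also that $\mathbb X,\mathbb U,\mathbb D$ and the outer approximation $\Omega^{yu}$ contain the origin in their interiors. Then the hypotheses of Theorem 2 hold with the same $F,K,\mathbb H,N,\hat x_0$ and terminal set. Moreover, $\mathbb O$ can be chosen so that, in both designs, $x_t$ converges exponentially to the set (26).

*Proof:* Let $\theta_0$ be the initial parameter estimate of [1], and let $t_*=N$. For $t\le N$, take $\widetilde{\mathbb X}_t$ to be the convex hull of the error set of [1]. Those sets decrease with $t$, and $\Omega\subseteq\mathbf{co}\,\Omega_1^{yu}$. So Assumption 1 holds.

By [1, (21), (24)], $\mathbb W_i\subseteq\mathbf{co}\,\bar\Omega_i\subseteq\mathbf{co}\,\mathcal E_{0,i}$ for $i<N$. The initial tube of [1] therefore satisfies (8).

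Similarly, $\mathbb W\oplus\Omega^{yu}\subseteq\mathbf{co}\,\bar\Omega_\varepsilon\subseteq\zeta_2\mathbb H$. The terminal set is RPI for $(A_K,\zeta_2\mathbb H)$, by Assumption 4 of [1] with $\beta=0$. So is $\bar\beta\mathbb H$, by the definition of $\zeta_1$. Both sets therefore contain $\mathcal R\oplus\Omega^{yu}$. The other two inclusions of Assumption 2 are part of Assumption 4 of [1].

Put $\mathbb S\triangleq\mathbb X_{\rm TS}\cap\bar\beta\mathbb H$, $N_0=1$ and
$$\mathbb O\triangleq\{(z,u)\in\mathbb S\times\mathbb U\mid(A_0z+B_0u)\oplus\mathbb W\subseteq\mathbb S\}.$$
Since $\mathcal R\subset\operatorname{int}\mathbb S$, (9) holds. For $t\ge N$, we have $z_t\in\mathbb X_{\rm TS}$, and Lemma 5 shows that either $u_t=Kz_t$ or $(z_t,u_t)\in\mathbb O$. Hence $z_t$ enters $\mathbb S$ in bounded time and stays there. The claim follows from
$$x_t-z_t\in F^t(x_0-\hat x_0)\oplus\Omega_\infty^{yu}\oplus\Omega_\infty^d.\qquad∎$$

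**Remark 3.** An ordinary step requires one quadratic program, one linear program for $f_t(\hat\theta)$ and one evaluation of $\mathcal Q$. The offline work and the updates are much heavier. Each level has up to $c\varepsilon^{-r}$ candidates, each needing a nearly optimal known-parameter law, and $T_d$ is obtained by compactness. No efficiency claim is made for these steps.

## VI. EXAMPLES

The examples are analytical. All use $x_0=\hat x_0=0$, $K=0$, $N=1$ and $t_*=0$.

### A. The Exponent Is Sharp

**Theorem 3.** For every $r\ge2$, there are design data satisfying the hypotheses of Theorem 2, and a level $\gamma$, with the following property. For every causal controller with inputs in $\mathbb U$, every $\varepsilon\in(0,1/2]$ and every $T\ge1$, there are $\psi\in\Psi$ with $J_{\rm lin}(\psi)\le\gamma$ and a disturbance sequence in $\mathbb D$ such that
$$\#\{t\ge T\mid g(y_t,u_t)>\gamma+\varepsilon\}\ge c\,\varepsilon^{-(r-1)/2}-1.$$

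*Proof:* Let $y=x=(x^{(1)},x^{(2)},x^{(3)})\in\mathbb R\times\mathbb R\times\mathbb R^r$ and
$$x^{(1)}_{t+1}=d^{(1)}_t,\qquad x^{(2)}_{t+1}=x^{(1)}_t-(\mathbf 1+\psi)^\top u_t+d^{(2)}_t,\qquad x^{(3)}_{t+1}=u_t+d^{(3)}_t.$$
Take $a=1/(4r)$, $\Psi=[0,a]^r$, $\mathbb U=[-1,1]^r$, $\mathbb D=[-1,1]^{r+2}$ and $\mathbb X=(r+6)\mathbb D$. Put
$$g=y^{(2)}+\tfrac12\|y^{(3)}\|^2,\qquad\gamma=2+\tfrac r2-\tfrac{a^2}2.$$
The hypotheses hold with $F=0$, $\theta_0=0$, $\widetilde{\mathbb X}=2\mathbb D$,
$$\mathbb X_{\rm TS}=[-1,1]\times[-r-4,r+4]\times[-2,2]^r,\qquad\mathbb O=\mathbb X_{\rm TS}\times\mathbb U.$$
Here $\mathcal R=\mathbb W=\{0\}\times[-2,2]\times\{0\}$.

Let $\Sigma\triangleq\{\theta\in\Psi\mid\|\theta\|=a\}$. For $\theta\in\Sigma$, we have $(\mathbf 1+\theta)^\top\theta<1$. The linear law $u=\theta x^{(1)}$ meets the set constraints in (12) and gives
$$g\le2-(\mathbf 1+\theta)^\top\theta+\tfrac12\|\mathbf 1+\theta\|^2=\gamma.$$
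Thus $J_{\rm lin}\le\gamma$ on $\Sigma$. Choose $M\ge c\varepsilon^{-(r-1)/2}$ points of $\Sigma$ with pairwise distances at least $4\sqrt\varepsilon$.

Feed the controller the outputs generated by $d^{(1)}=1$, $d^{(3)}=\mathbf 1$ and
$$x^{(2)}_{t+1}=x^{(1)}_t-\mathbf 1^\top u_t+s_t.$$
For $T\le t\le T+M-2$, set
$$s_t=\max\{0,\ 1-\tfrac{a^2}2+2\varepsilon-\tfrac12\|u_t\|^2\},$$
and set $s_t=0$ at other times. Each of these $M-1$ steps gives
$$g(y_{t+1},u_{t+1})=1+\tfrac r2+s_t+\tfrac12\|u_t\|^2\ge\gamma+2\varepsilon.$$

A parameter $\theta\in\Sigma$ explains these outputs with $d^{(2)}_t=s_t+\theta^\top u_t\ge-1/4$. If $s_t=0$, this disturbance is admissible. If $s_t>0$, it equals $1+2\varepsilon-\frac12\|u_t-\theta\|^2$, which is admissible unless $\|u_t-\theta\|<2\sqrt\varepsilon$.

Each of the $M-1$ steps therefore excludes at most one of the $M$ points. A remaining point serves as $\psi$. ∎

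Thus (21) with $|\Gamma|=1$ is optimal up to logarithms, for both benchmarks. Since $T$ is arbitrary, no controller can guarantee a uniform rate of convergence to the optimal level in this example.

### B. The Restrictions in Theorem 2

*Some tightening is needed in the benchmark.* Let $y=x\in\mathbb R^3$ and
$$x_{t+1}=(0,\ x^{(1)}_t+u_t,\ \psi u_t)+d_t.$$
Take $\Psi=[0,1]$, $\mathbb U=[-1,1]$, $\mathbb D=[-1,1]^3$, $\mathbb X=[-4,4]^2\times[-1.6,1.6]$ and $g=|y^{(2)}|$. The assumptions hold with $F=0$, $\theta_0=1/2$, $\widetilde{\mathbb X}=[-1,1]^2\times[-1.5,1.5]$ and $\mathbb X_{\rm TS}=[-1,1]\times[-3,3]\times[-0.1,0.1]$.

If $\psi=0$ is known, $u=-x^{(1)}$ satisfies (2) and gives $g\le1$. However, the data produced by $\psi=0$ and $d_t=(1,1,0)$ are also consistent with $\psi=1$. A controller that is safe for all of $\Psi$ must then keep $|u_t|\le0.6$, so $g\ge1.4$ for $t\ge2$.

*The index cannot involve unmeasured states in general.* Let $y=x^{(1)}$ and
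$$x_{t+1}=(x^{(2)}_t,\ \psi x^{(1)}_t+u_t)+d_t.$$
Take $\Psi=[-\frac14,\frac14]$, $\mathbb U=[-\frac13,\frac13]$, $\mathbb X=[-4,4]^2$ and $\mathbb D=[-1,1]\times[-s,s]$ with $0<s<\frac18$. The assumptions hold with $\theta_0=0$, $F=A(0)$, $\widetilde{\mathbb X}=[-2-s,2+s]\times[-1-s,1+s]$ and $\mathbb X_{\rm TS}=[-1,1]^2$.

The law $u=-\psi y$ gives $|x^{(2)}|\le s$. Against any controller, the admissible disturbance $d_t=(\frac12-x^{(2)}_t,0)$ produces $y_t=\frac12$ for $t\ge1$, for both $\psi=\pm\frac14$. Then $x^{(2)}_{t+1}=u_t\pm\frac18$, so one of the two plants has $|x^{(2)}_t|\ge\frac18$ infinitely often.

*Part (c) cannot hold with $J_{\rm all}$ in general.* Let $y_{t+1}=u_t+d_t$, $\mathbb D=\widetilde{\mathbb X}=[-1,3]$, $\mathbb U=\mathbb X_{\rm TS}=[-2,2]$, $\mathbb X=[-6,6]$, $F=0$, $\mathbb O=\mathbb F^1$ and $g=|y|$. The input $u=-1$ attains the level $2$. Under (23), a long run of zero disturbances drives $u_t$ close to zero. Following each such run by $d_t=3$ gives $\limsup g\ge3$.

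## VII. CONCLUSION

Given an initially feasible tube and a terminal set with an interior margin, adaptive output feedback MPC can satisfy hard constraints and approach the known-parameter ultimate bound on a convex input-output index, within the tightened constraints. Against linear controllers, this is compatible with exponential ISS. For a prescribed level, the number of late excursions is determined up to logarithms. Two questions remain open: whether the factor $1/\varepsilon$ spent on finding the optimal level is necessary, and whether the benchmark can follow a tightening that shrinks online, as in [11].

## APPENDIX I

*Proof of Lemma 1:* If $\|\theta-\psi\|\le\tau$, then $f_t(\theta)\le c_L\tau=\mu$ for $t\ge\ell$. So $\theta$ is never deleted.

Let $\Lambda$ be a nonempty list with maximal depth $D$. For each $\theta\in\Lambda$, let $a_\theta$ attain the minimum in (7). Join distinct points $\theta,\theta'$ by an edge if $a_\theta^\top(\theta-\theta')<\tau$ or $a_{\theta'}^\top(\theta'-\theta)<\tau$. This graph has average degree at most $2(D-1)$.

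By Turán's theorem, a graph with $p$ vertices and average degree $\bar d$ has an independent set of size at least $p/(\bar d+1)$. Hence there is an independent set $I$ with $|I|\ge|\Lambda|/(2D)$.

Let $\Psi\subseteq R_\Psi\mathbb B$. For $\theta\in I$, choose $s_\theta\ge1$ so that $p_\theta\triangleq\theta+s_\theta a_\theta$ has norm $R_\Psi+1$. The inequality $\|\xi+\xi'\|^2\ge4\xi^\top\xi'$ gives, for distinct $\theta,\theta'\in I$,
$$\|p_\theta-p_{\theta'}\|^2\ge4(\theta-\theta')^\top(s_\theta a_\theta-s_{\theta'}a_{\theta'})\ge8\tau.$$
A fixed sphere in $\mathbb R^r$ contains at most $c\tau^{-(r-1)/2}$ points with this separation. Therefore $D\ge c^{-1}\mu^{(r-1)/2}|\Lambda|$.

Suppose the deepest point $\hat\theta$ is rejected at time $t$. The closed convex set $\mathcal C\triangleq\{\theta\mid f_t(\theta)\le\mu\}$ contains $\psi$. Its distance from $\hat\theta$ is at least $\tau$, because $f_t(\hat\theta)>2\mu$. So some unit vector $a$ satisfies $a^\top(\hat\theta-\theta')\ge\tau$ for all $\theta'\in\mathcal C$. By (7), at least $D$ points are deleted.

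Each rejection thus removes a fraction at least $c^{-1}\mu^{(r-1)/2}$ of the active list. A list initially has at most $c\mu^{-r}$ points, so it supplies at most $c\mu^{-(r-1)/2}\ln(1/\mu)$ episodes. Summing over $\Gamma$ completes the proof. ∎

## APPENDIX II

*Proof of Lemma 4:* Suppose the claim fails for every $T_d$. There are finitely many candidates, and $\Psi$ is compact. Along a subsequence $T_d\to\infty$, the offending candidate is therefore fixed and the offending parameters converge to some $\psi\in\Psi$. Put
$$G(\sigma)\triangleq\Xi(\psi)+(1-\sigma)\Xi_v(\psi)Q.$$

For each $i$, a diagonal argument gives a bounded solution of $\zeta_{t+1}=G(\sigma^{(i)})\zeta_t$ on all integers, with $\|\zeta_0\|\ge\varrho$. A matrix with a nonzero bounded two-sided orbit has an eigenvalue of modulus one. Since $G(\sigma^{(i)})$ is real, the conjugate is also an eigenvalue, and their product is one. Thus all $2\nu^2+1$ values $\sigma^{(i)}$ are roots of
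$$P(\sigma)\triangleq\det\big(G(\sigma)\otimes G(\sigma)-I\big),$$
where $\otimes$ is the Kronecker product. This polynomial has degree at most $2\nu^2$, so it vanishes identically. But $G(1)=\Xi(\psi)$ is Schur, so $P(1)\ne0$, a contradiction. ∎
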